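# Angles between Spectral Islands for Non-Hermitian Random-Matrix Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small angles between the eigenspaces of two islands of eigenvalues that have just separated. We consider a matrix plus Gaussian elliptic noise, in the large-$N$ limit without outliers, when the splitting occurs through a single non-degenerate saddle. The smallest angle opens linearly with the detuning of the saddle. The rescaled angles obey a universal law that depends only on the opening of the islands at their point of contact. At the critical point the number of angles below $\theta$, divided by $N$, is asymptotic to $b\theta^2$, with $b$ explicit. Ginibre's ensemble with two deterministic levels and open chaotic scattering follow the same law.

## I. Introduction

Since the work of Chalker and Mehlig [1], overlaps of eigenvectors have become a standard probe of non-hermitian random matrices. Janik, Nörenberg, Nowak, Papp and Zahed [2] expressed the diagonal correlator $O(z)$ through the off-diagonal Green's function. They applied their formula to two models whose spectrum breaks into islands at a critical coupling: Ginibre's ensemble with two deterministic levels [3], and open chaotic scattering [4]. They also asked whether the splitting leaves a mark on the eigenvectors.

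In both models $O(z)/N$ stays bounded through the transition and vanishes at the point of contact. But $O(z)$ tests one eigenvector at a time, whereas the splitting divides the whole space into two invariant subspaces. This suggests another question: *at what angles do the eigenspaces of the two islands meet?* In scattering, these angles measure how closely a superposition of trapped states can imitate a superposition of short-lived ones.

Several neighbouring problems have been studied. Grela and Warchoł [5] computed the microscopic form of $O(z)$ at the collision of the two-level islands. The eigenvalue density and local statistics at critical points of deformed Ginibre matrices are known [6], and two-point eigenvector correlators have been computed for large classes of models [7]. Two works are closer to our question. Dykema and Krishnaswamy-Usha [8] bounded the angle between invariant subspaces belonging to concentric annuli, for the circular operator and its relatives, by second-moment estimates. Haagerup, Kemp and Speicher [9] found the sharp growth of the norm of one resolvent of an $R$-diagonal operator at the spectral edge. To our knowledge, neither the smallest angle nor the distribution of angles at a splitting transition has been determined.

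In this paper we obtain the asymptotics of both. The moments of the spectral projector are sums over dissections of a polygon, and only quadrangulations survive near the transition. The argument uses the Fock-space factorization of resolvents due to Haagerup and Lehner [10]. The polygon expansion is a non-hermitian relative of the non-crossing graph expansion in [11], and for coinciding points its leading term gives the Fuss–Catalan numbers of [9].

Section II introduces the models and the angles. Section III states the result and applies it to the two models of [2]. Section IV is a summary. The proofs are in the Appendices.

## II. Matrix models with two islands

Let $H,H'$ be independent GUE matrices with entries of variance $1/N$. Fix $0\le\tau\le1$ and put
$$
M_N=A_N+X_N,\qquad X_N=\sqrt{\tfrac{1+\tau}{2}}\,H+i\sqrt{\tfrac{1-\tau}{2}}\,H' . \tag{1}
$$
The noise is Ginibre's for $\tau=0$ and hermitian for $\tau=1$.

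The matrix $A_N$ is deterministic or independent of $X_N$. We assume that it converges *strongly*, almost surely, to an operator $A$ in a von Neumann algebra with faithful normal tracial state $\mathrm{tr}$. This means that the normalized trace and the norm of every polynomial in $A_N,A_N^\dagger$ converge to those of the same polynomial in $A,A^\dagger$.

By Male's theorem [12], $M_N$ then converges strongly, almost surely, to $T=A+X$. Here $X$ is an elliptic operator free from $A$, with $\mathrm{tr}\,XX^\dagger=1$ and $\mathrm{tr}\,X^2=\tau$. The same holds with GOE in place of GUE [13]. We use no other property of the matrices.

For $\omega$ outside the spectrum of $A$, define
$$
r(\omega)=(\omega-A)^{-1},\qquad K(\omega)=\mathrm{tr}\,r(\omega)r(\omega)^\dagger,\qquad z(\omega)=\omega+\tau\,\mathrm{tr}\,r(\omega). \tag{2}
$$
The map $z(\omega)$ sends the region $K<1$ outside the spectrum of $T$, and $K=1$ is the familiar equation for the boundary of the eigenvalue domain [14]. Islands separate when a saddle of $K$ drops below 1. We call an operator $A_0$ *critical* if it satisfies the following two conditions.

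- **(S1)** $K$ has a non-degenerate saddle $\omega_*$ outside the spectrum of $A_0$, with $K(\omega_*)=1$ and $z'(\omega_*)\ne0$.
- **(S2)** A smooth Jordan curve $\mathcal C$ avoids the spectrum of $A_0$ and passes through $\omega_*$ along a straight segment in the direction of steepest descent. At all its other points $K<1$.

By the Cauchy–Schwarz inequality, $z'(\omega_*)=1-\tau\,\mathrm{tr}\,r(\omega_*)^2$ can vanish only if $\tau=1$ and $A_0-\omega_*$ is hermitian.

For $A$ close to $A_0$ in norm the saddle persists. We still call it $\omega_*$, and we move $\mathcal C$ by the small rigid motion that follows the saddle and its descent direction. With $r=r(\omega_*)$, set
$$
\delta=1-K(\omega_*),\quad \beta=|\mathrm{tr}\,r^3r^\dagger|,\quad
\varrho=\frac{\mathrm{tr}\,r^2r^{\dagger2}}{2\beta},\quad
v=\mathrm{tr}\,(rr^\dagger)^2,\quad J=|z'(\omega_*)| . \tag{3}
$$
The saddle conditions read $\mathrm{tr}\,r^2r^\dagger=0$ and $0<\varrho<1$. At $\delta=0$ the region $K>1$ consists locally of two wedges, each of opening $\arccos(-\varrho)$.

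We always assume $\delta\ge0$. Then $\Gamma=z(\mathcal C)$ is a smooth Jordan curve (Appendix A). Let $\mathcal V$ be the spectral subspace of $M_N$ for the eigenvalues inside $\Gamma$, and $\mathcal V'$ the one for the remaining eigenvalues. Let $P_N,Q_N$ be the orthogonal projections onto them.

The principal angles $0<\theta_1\le\theta_2\le\dots\le\pi/2$ are defined by taking $\sin^2\theta_j$ to be the eigenvalues of $P_N(1-Q_N)P_N$ on $\mathcal V$. We study
$$
\nu_N=\frac1N\sum_j\delta_{\theta_j}. \tag{4}
$$
The projector onto $\mathcal V$ along $\mathcal V'$ satisfies
$$
E_N=[P_N(1-Q_N)P_N]^{-1}P_N(1-Q_N),\qquad E_NE_N^\dagger=[P_N(1-Q_N)P_N]^{-1}, \tag{5}
$$
with inverses taken on $\mathcal V$. Its nonzero singular values are therefore $1/\sin\theta_j$.

For diagonalizable $M_N$, the overlaps $O_{ab}=\langle L_a|L_b\rangle\langle R_b|R_a\rangle$ of [1,2] obey $\sum_bO_{ab}=1$. Hence
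$$
\frac1N\sum_{a\ \rm inside}\ \sum_{b\ \rm outside}O_{ab}=-\int\cot^2\theta\,d\nu_N(\theta). \tag{6}
$$
Thus the two-point correlator gives one moment of $\nu_N$.

## III. Critical law and results

We first describe the limiting law. With $\varrho$ evaluated at $A_0$, let
$$
\mathsf k(x,y)=\frac1{1+x^2+y^2-2\varrho xy}. \tag{7}
$$
For $k\ge2$, define
$$
m_k=\sum_{\mathcal Q}\int_{\mathbb R^{2k}}\prod_{\{i,j\}\in\mathcal Q}\mathsf k(x_i,x_j)\prod_{i=1}^{2k}\frac{dx_i}{\pi}. \tag{8}
$$
The sum runs over the ways of cutting a labelled $2k$-gon into quadrilaterals by non-crossing diagonals. The product includes the $2k$ sides and the $k-2$ diagonals. We also need the constants
$$
\alpha=\frac2J\sqrt{\frac\beta v},\qquad b=\frac{J^2}{8\pi\beta\sqrt{1-\varrho^2}}, \tag{9}
$$
evaluated at $A$.

**Theorem.** *Let $A_0$ satisfy (S1) and (S2). There is a unique measure $\varpi$ on $(0,\infty)$ with $\int t^{-2k}d\varpi(t)=m_k$ for all $k\ge2$. The lower edge of its support is $\kappa=\lim_k m_k^{-1/2k}>0$.*

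*Let $A_N$ converge strongly to an operator $A$ sufficiently close to $A_0$, with $\delta\ge0$. Almost surely, $\nu_N$ converges weakly to a deterministic measure $\nu$. If $\delta>0$, then $\theta_1$ converges almost surely to $\theta_{\min}=\min\operatorname{supp}\nu>0$.*

*As $A\to A_0$ with $\delta>0$,*
$$
\theta_{\min}=(\kappa+o(1))\,\alpha\delta, \tag{10}
$$
$$
\frac v{\delta^2}\,\nu([0,\alpha\delta t])\longrightarrow\varpi((0,t])\quad\text{at every continuity point }t, \tag{11}
$$
$$
\int\cot^2\theta\,d\nu=2b\log\frac1\delta+O(1). \tag{12}
$$
*As $A\to A_0$ and $\theta\to0$ with $0\le\delta/\theta\to0$, and in particular for $A=A_0$,*
$$
\nu([0,\theta])=(b+o(1))\,\theta^2. \tag{13}
$$

The norm of the spectral projector therefore diverges as $1/(\kappa\alpha\delta)$. The effect is collective: the number of angles of order $\delta$ is of order $\delta^2N$. The overlap sum (6) diverges only logarithmically. A second-moment argument based on it would give only $\theta_{\min}=O(|\log\delta|^{-1/2})$.

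The law $\varpi$ and the number $\kappa$ depend on the model only through $\varrho$. Equations (11) and (13) together give
$$
\varpi((0,t])\sim\frac{t^2}{2\pi\sqrt{1-\varrho^2}},\qquad t\to\infty.
$$
In Appendix B we identify $\kappa$ as the solvability threshold of a cubic integral equation, and we prove
$$
\frac4{27}\left(1+\sqrt{2+2\varrho}\right)\le\kappa^2\le\frac\pi e . \tag{14}
$$

If $r$ is a scalar multiple of a hermitian operator, then $\varrho=1/2$ and the wedges open at $120^\circ$. Both splitting models of [2] are of this kind. We write $\kappa_*$ for their common constant; (14) gives $0.63<\kappa_*<1.08$.

Consider first Ginibre's ensemble plus a diagonal matrix with $N/2$ levels at $a$ and $N/2$ levels at $-a$. The islands separate at $a=1$. We obtain (Appendix B)
$$
\theta_{\min}\sim4\kappa_*(a-1)\quad(a\downarrow1),\qquad
\nu([0,\theta])\sim\frac{\theta^2}{4\sqrt3\,\pi}\quad(a=1,\ \theta\downarrow0). \tag{15}
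$$

Next consider open chaotic scattering, $M_N=H-igVV^\dagger$. Here $H$ is GUE or GOE, and $V$ is an independent Gaussian matrix with $N$ rows, $\lfloor mN\rfloor$ columns and entries of variance $1/N$, where $0<m<1$. The critical coupling is given by $g_c^2=(1-m^{1/3})^{-3}$ [4]. The angles between the trapped and the short-lived states satisfy
$$
\theta_{\min}\sim\kappa_*\Big(1-\frac{g_c^2}{g^2}\Big)\quad(g\downarrow g_c),\qquad
\nu([0,\theta])\sim\frac{m^{1/3}(1-m^{1/3})}{\sqrt3\,\pi}\,\theta^2\quad(g=g_c,\ \theta\downarrow0). \tag{16}
$$
After the rescaling (11), the entire distribution of small angles is the same in the two models, for every $m$.

## IV. Summary

For the models (1) under (S1) and (S2), the splitting of the spectrum is a critical phenomenon for the eigenspaces. At contact their angles accumulate at zero according to the quadratic law (13). After separation a gap opens linearly in $\delta$, and the crossover is the universal law with moments (8).

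All statements take $N\to\infty$ first. We have not treated the finite-size critical window, or the side $\delta<0$, where a cut through the connected spectrum has to be chosen. We have not found a closed form for $\kappa$.

## Appendix A: Proof of Eqs. (10)–(13)

Positive constants $c,C$ are uniform for $A$ near $A_0$. Parametrize the straight part of $\mathcal C$ by $\omega_x=\omega_*+\zeta x$, where $|\zeta|=1$ and $\zeta^2\,\mathrm{tr}\,r^3r^\dagger=-\beta$. Since $r(\omega_x)=r-\zeta xr^2+\zeta^2x^2r^3+O(|x|^3)$,
$$
1-\mathrm{tr}\,r(\omega_x)r(\omega_y)^\dagger=\delta+\beta(x^2+y^2-2\varrho xy)+O(|x|^3+|y|^3). \tag{A1}
$$
Together with (S2), this gives
$$
1-K(\omega)\ge c\,(\delta+|\omega-\omega_*|^2),\qquad\omega\in\mathcal C. \tag{A2}
$$
We also have
$$
|1-\tau\,\mathrm{tr}\,r(\omega)r(\omega')|\ge c,\qquad \omega,\omega'\in\mathcal C. \tag{A3}
$$
Indeed, for $A_0$ the left side is nonzero at $(\omega_*,\omega_*)$ by (S1), and elsewhere by Cauchy–Schwarz and (S2). Compactness and continuity give (A3). The expression in (A3) is the difference quotient of $z(\omega)$, so $\Gamma$ is a smooth Jordan curve.

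### 1. Products of resolvents

We use the standard Fock model [15]. There are operators $\ell_1,\ell_2$ such that, for $Y$ in the algebra generated by $A$,
$$
\ell_1^\dagger Y\ell_1=\ell_2^\dagger Y\ell_2=\mathrm{tr}\,Y,\qquad
\ell_1^\dagger Y\ell_2=\ell_2^\dagger Y\ell_1=\tau\,\mathrm{tr}\,Y. \tag{A4}
$$
The vacuum state extends $\mathrm{tr}$. It vanishes on every word that contains at least one $\ell$ or $\ell^\dagger$ and has all its $\ell$'s to the left of all its $\ell^\dagger$'s. In this state $X=\ell_1+\ell_2^\dagger$ is elliptic and free from $A$.

By (A4),
$$
z(\omega)-T=(1-\ell_2^\dagger r(\omega))\,r(\omega)^{-1}\,(1-r(\omega)\ell_1),
$$
and $\|r(\omega)\ell_1\|^2=\|\ell_2^\dagger r(\omega)\|^2=K(\omega)$. For $K(\omega)<1$ we get the norm-convergent expansion
$$
R(\omega):=(z(\omega)-T)^{-1}=\sum_{p,p'\ge0}(r(\omega)\ell_1)^p\,r(\omega)\,(\ell_2^\dagger r(\omega))^{p'}. \tag{A5}
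$$

Let each $R_i$ be $R(\omega_i)$ or its adjoint, and let $r_i$ be correspondingly $r(\omega_i)$ or its adjoint. Put $\tau_{ij}=1$ if exactly one of $R_i,R_j$ is an adjoint, and $\tau_{ij}=\tau$ otherwise. Write $K_{ij}=\tau_{ij}\,\mathrm{tr}\,r_ir_j$, so that $|K_{ij}|<1$. Then
$$
\mathrm{tr}\,R_1=\mathrm{tr}\,r_1,\qquad \mathrm{tr}\,R_1R_2=\frac{\mathrm{tr}\,r_1r_2}{1-K_{12}}, \tag{A6}
$$
and for $n\ge3$,
$$
\mathrm{tr}(R_1\cdots R_n)=\sum_{\mathcal D}\ \prod_{\rm sides}\frac1{1-K_{ij}}\prod_{\rm diagonals}\frac{\tau_{ij}}{1-K_{ij}}\prod_{{\rm faces}\ f}\mathrm{tr}\prod_{i\in f}r_i . \tag{A7}
$$
Here $\mathcal D$ runs over all sets of non-crossing diagonals of the $n$-gon, and each face product is in cyclic order.

To prove these formulas, insert (A5) and apply (A4) repeatedly. A word contributes only if its letters pair off without crossings, each $\ell^\dagger$ with a later $\ell$. No pair lies within a single $R_i$. Contributing words thus correspond bijectively to non-crossing multigraphs on the polygon, with $n_{ij}\ge0$ lines between $i$ and $j$. Each line contributes $\tau_{ij}$, and each region between lines contributes the trace of the $r_i$ around it.

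A side carrying $n_{ij}\ge0$ lines produces $n_{ij}$ two-sided regions, so its weight is $K_{ij}^{n_{ij}}$. A diagonal carrying $n_{ij}\ge1$ lines produces $n_{ij}-1$ of them, so its weight is $\tau_{ij}K_{ij}^{n_{ij}-1}$. The other regions are the faces of $\mathcal D$. Summing the geometric series gives (A7). For $n=2$ there are $n_{12}+1$ two-sided regions, and for $n=1$ there are no lines. This gives (A6).

Now take $\omega_i\in\mathcal C$ and let resolvents and adjoints alternate. Sum first over the diagonals joining vertices of equal parity. For $k\ge2$ this leaves
$$
\mathrm{tr}\big[R(\omega_1)R(\omega_2)^\dagger\cdots R(\omega_{2k})^\dagger\big]
=\sum_{\mathcal D}{}'\ \prod_{\rm edges}\frac1{1-K_{ij}}\prod_{{\rm faces}\ f}w_f . \tag{A8}
$$
The prime restricts the diagonals to those joining opposite parities, and edges include both sides and diagonals. The weight $w_f$ sums over dissections of $f$ by diagonals of equal parity. We record three facts.

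1. All faces in (A8) are even. There are at most $3k-2$ edges, with equality exactly for quadrangulations.
2. We have $|w_f|\le C^{|f|}$. This follows from (A3), the boundedness of $r(\omega)$, and the exponential bound on the number of dissections of a polygon.
3. For a quadrilateral, $w_f=v+O(\max_{i\in f}|\omega_i-\omega_*|)$. Indeed, its triangulations carry triangle traces, which at the saddle equal $\mathrm{tr}\,r^2r^\dagger=0$ or its conjugate.

Take all $\omega_i=\omega$ in (A8), take the $2k$-th root, and let $k\to\infty$. We obtain
$$
\|R(\omega)\|\le C(1-K(\omega))^{-3/2}\le C(\delta+|\omega-\omega_*|^2)^{-3/2}. \tag{A9}
$$

### 2. Pieces of the contour

For an operator $F$, let $\mathcal N_F(x)=\mathrm{tr}\,\mathbf 1_{(x,\infty)}(|F|)$. We use two standard facts about singular values [16]. First,
$$
\mathcal N_{F+G}(x+y)\le\mathcal N_F(x)+\mathcal N_G(y). \tag{A10}
$$
Second, $\sup_x x\,\mathcal N_F(x)^{3/4}$ is equivalent to a norm that dominates the $L^1$ norm. One such norm is $\sup_tt^{-1/4}\int_0^t\mu_s(F)\,ds$, where $\mu_s(F)$ are the generalized singular values.

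We claim that, for some fixed $d_0>0$,
$$
\mathcal N_{R(\omega)}(x)\le Cx^{-4/3}\qquad\text{if }|\omega-\omega_*|\le d_0\text{ and }K(\omega)<1. \tag{A11}
$$
Put $z=z(\omega)$ and consider the two components of the generalized Green's function of [2],
$$
h=\mathrm{tr}\,\frac{\epsilon}{|z-T|^2+\epsilon^2},\qquad
G=\mathrm{tr}\big[(|z-T|^2+\epsilon^2)^{-1}(z-T)^\dagger\big].
$$
Set $y=\epsilon+h$ and $w=z-\tau G$. The matrix-valued addition law, that is, semicircular subordination [14,17], states that for every $\epsilon>0$
$$
1-\frac\epsilon y=\mathrm{tr}\,(|w-A|^2+y^2)^{-1},\qquad
G=\mathrm{tr}\big[(|w-A|^2+y^2)^{-1}(w-A)^\dagger\big]. \tag{A12}
$$
The pair $(w,y)$ is continuous in $\epsilon$. By (A5) and (A6), it tends to $(\omega,0)$ as $\epsilon\downarrow0$.

Suppose $|w-\omega|\le d_0$ and $y\le d_0$, with $d_0$ small. The second equation in (A12) gives $z(w)-z(\omega)=O(y^2)$. Since $z'(\omega_*)\ne0$, we get $w-\omega=O(y^2)$. Since $\nabla K(\omega_*)=0$, it follows that $K(w)\le1+Cd_0y^2$. The first equation now gives
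$$
1-\epsilon/y\le K(w)-cy^2\le1-cy^2/2 .
$$
Thus $y\le C\epsilon^{1/3}$ and $|w-\omega|\le C\epsilon^{2/3}$. By continuity, $(w,y)$ cannot leave the stated region while $\epsilon$ is below a fixed constant. Consequently
$$
\mathcal N_{R(\omega)}(1/\epsilon)\le2\epsilon h\le C\epsilon^{4/3}.
$$
For larger $\epsilon$ this bound is trivial. This proves (A11).

For a Borel set $S\subset\mathcal C$, define
$$
F_S=\frac1{2\pi i}\int_SR(\omega)\,dz(\omega),\qquad E=F_{\mathcal C},
$$
with $\Gamma$ positively oriented. By (A11), the integral converges in $L^1$ even when $\delta=0$. We have
$$
\|F_S\|\le\frac C{\delta+d^2}\qquad\text{if }|\omega-\omega_*|\ge d\text{ on }S, \tag{A13}
$$
$$
\mathcal N_{F_S}(x)\le C(d/x)^{4/3}\qquad\text{if }|\omega-\omega_*|\le d\le d_0\text{ on }S, \tag{A14}
$$
$$
\mathcal N_{F_S}(x)\le Cx^{-2}\qquad\text{for every }S. \tag{A15}
$$
The first two bounds follow by integrating (A9) and (A11) in the respective norms. For the third and for large $x$, split $S$ at $d=C'x^{-1/2}$, with $C'$ chosen so that the outer part has norm at most $x/2$. Then apply (A10) and (A14). For bounded $x$, use $\mathcal N_{F_S}\le1$.

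### 3. The large-$N$ limit

We show that $\nu_N\to\nu$, where
$$
\nu(\{\theta:\sin\theta<1/x\})=\mathcal N_E(x),\qquad x>0. \tag{A16}
$$
Fix a realization for which $M_N\to T$ strongly.

If $\delta>0$, then $z-T$ is invertible on $\Gamma$. For large $N$, the resolvents of $M_N$ and $T$ on $\Gamma$ are uniformly approximated by the same polynomials in the operator and its adjoint. Hence $E_N\to E$ strongly. By (5), this proves (A16), the convergence of $\theta_1$, and $\sin\theta_{\min}=1/\|E\|$.

Now let $\delta=0$, and put $z_*=z(\omega_*)$. Pass to the tracial ultraproduct along any free ultrafilter. There $(M_N)$ represents $T$. The projections $p=(P_N)$ and $q=(Q_N)$ are $T$-invariant, with $\mathrm{tr}\,p+\mathrm{tr}\,q=1$. We shall prove that $Ep=p$ and $Eq=0$.

Let $M_N'$ be the restriction of $M_N$ to $\mathcal V$, and let $\Omega$ be the region between $\Gamma$ and a large circle. With $s_j$ denoting singular values, set
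$$
u_N(z)=\frac1N\sum_j\log^+\frac{|z-z_*|^3}{C_1\,s_j(z-M_N')}.
$$
This equals $N^{-1}\max_{k\ge0}\log\|\wedge^kY(z)\|$ for the holomorphic function $Y(z)=C_1^{-1}(z-z_*)^3(z-M_N')^{-1}$. It is therefore subharmonic in $\Omega$.

Choose $C_1$ large. By (A9) and strong convergence, for each $d>0$ and all large $N$, the function $u_N$ vanishes on $\partial\Omega\cap\{|z-z_*|\ge d\}$. The singular values are bounded above, so on the remaining arc
$$
u_N(z)\le C+\frac1N\sum_a\log^+\frac1{|z-\lambda_a|},
$$
where $\lambda_a$ are the eigenvalues of $M_N$. The integral of this bound over the arc is $O(d\log(1/d))$. Harmonic measure on a smooth boundary has bounded density. Hence $u_N(z)\to0$ for each $z\in\Omega$.

It follows that the operator $T'=pTp$, considered in the corner $p$, satisfies
$$
\|(z-T')^{-1}\|\le C_1|z-z_*|^{-3},\qquad z\in\Omega.
$$
So $(z-z_*)^4(z-T')^{-1}$ is holomorphic in $\Omega$ and continuous on its closure. Cauchy's theorem gives
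$$
(T-z_*)^4Ep=\frac1{2\pi i}\oint_\Gamma(z-z_*)^4(z-T')^{-1}dz=(T-z_*)^4p .
$$
The first equality holds because $[(T-z_*)^4-(z-z_*)^4](z-T)^{-1}$ is a polynomial in $z$. Letting $\omega\to\omega_*$ in (A11) shows that $T-z_*$ is injective. Thus $Ep=p$.

The same argument for $\mathcal V'$, in the interior of $\Gamma$, gives $Eq=0$. Eigenvalues lying on $\Gamma$ produce only logarithmic boundary singularities, which do not affect the harmonic-measure bound.

These two identities imply $p\wedge q=0$, and the traces then imply $p\vee q=1$. Therefore $E$ is given by (5) with $p,q$ in place of $P_N,Q_N$, and $EE^\dagger=[p(1-q)p]^{-1}$. The limit of $\nu_N$ along every ultrafilter thus satisfies (A16), as required.

### 4. The scaling limit

Let $A\to A_0$, and let $\eta\to0$ be a scale with $\delta/\eta\to\sigma\in\{0,1\}$. Put $x=\sqrt{\eta/\beta}\,\xi$. Let $I\subset\mathbb R$ be compact, with $0\notin I$ if $\sigma=0$. Write $F_I$ for the part of the contour integral with $\xi\in I$. We claim that for $k\ge2$
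$$
\frac v{\eta^2}\,\mathrm{tr}\,(\alpha\eta|F_I|)^{2k}\longrightarrow m_k(\sigma,I). \tag{A17}
$$
Here $m_k(\sigma,I)$ is (8) with every variable restricted to $I$, and with the constant 1 in the denominator of (7) replaced by $\sigma$.

Indeed, by (A1), each edge in (A8) contributes
$$
\frac{1+o(1)}{\eta\,(\sigma+\xi_i^2+\xi_j^2-2\varrho\,\xi_i\xi_j)},
$$
uniformly on $I^2$. By facts 1–3, the quadrangulations dominate. Each has $3k-2$ edges and $k-1$ faces of weight $v+o(1)$. Each integration element is $(1+o(1))\frac J2\sqrt{\eta/\beta}\,d\xi/\pi$, up to a constant phase that cancels between $F_I$ and $F_I^\dagger$. Finally, by (9),
$$
\frac v{\eta^2}(\alpha\eta)^{2k}\Big(\frac{J^2\eta}{4\beta}\Big)^k\,v^{k-1}\eta^{-(3k-2)}=1 .
$$
This proves (A17).

Now take $\eta=\delta>0$ and $I=[-L,L]$. By (A13), $\alpha\delta\|E-F_I\|\le CL^{-2}$. Together with (A15), this gives
$$
\frac v{\delta^2}\,\mathrm{tr}\,(\alpha\delta|E-F_I|)^{2k}\le C_kL^{4-4k}.
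$$
Apply the triangle inequality in $L^{2k}$ and let $L\to\infty$. We obtain
$$
\frac v{\delta^2}\,\mathrm{tr}\,(\alpha\delta|E|)^{2k}\longrightarrow m_k,\qquad k\ge2. \tag{A18}
$$

Multiply the spectral measure of $\alpha\delta|E|$ by $v\delta^{-2}s^4$, where $s$ is the spectral variable. The resulting measures have uniformly bounded support, by (A13). Their even moments converge, by (A18), so they converge weakly. By (A15), their mass on $[0,s]$ is at most $Cs^2$, so the limit has no atom at zero.

Dividing the limit by $s^4$ and substituting $t=1/s$ constructs $\varpi$. It is unique because a compactly supported measure on $[0,\infty)$ is determined by its even moments. Its lower edge is $\lim_k m_k^{-1/2k}>0$. With (A16), this proves (11).

### 5. The smallest angle

Equation (11) implies $\liminf\alpha\delta\|E\|\ge1/\kappa$. For the opposite inequality we need a bound that is uniform in the order of the moment.

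Keep $\eta=\delta$ and $I=[-L,L]$. Define the *model weight* of a quadrangulation by assigning $v$ to each face and $\mathsf k(\xi_i,\xi_j)/\delta$ to each edge. In (A8), every edge and every quadrilateral has modulus at most $1+o(1)$ times its model weight.

Consider a face with $2p\ge6$ vertices. Subdivide it into $p-1$ quadrilaterals by $p-2$ diagonals. The model weight of these new faces and diagonals is at least $v^{p-1}(c_L/\delta)^{p-2}$, where $c_L=\min_{I^2}\mathsf k$. By fact 2, $|w_f|$ is at most $(C_L\delta)^{p-2}$ times this model weight.

Every dissection in (A8) arises from a quadrangulation by erasing diagonals, and each erased diagonal costs a factor $C_L\delta$. Summing over all subsets of the $k-2$ diagonals multiplies the model weight by $(1+C_L\delta)^{k-2}$. Hence
$$
\frac v{\delta^2}\,\mathrm{tr}\,(\alpha\delta|F_I|)^{2k}\le(1+o(1))^k\,m_k ,
$$
where the $o(1)$ is independent of $k$.

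Letting $k\to\infty$ at fixed $A$ gives $\alpha\delta\|F_I\|\le(1+o(1))/\kappa$. The rest of the contour adds at most $CL^{-2}$. Let $A\to A_0$ and then $L\to\infty$. This proves (10).

### 6. The logarithm and the quadratic law

Let $\delta>0$. By (A6),
$$
\mathrm{tr}\,EE^\dagger=\frac1{4\pi^2}\oint\!\!\oint\frac{K_{12}}{1-K_{12}}\,dz(\omega_1)\,\overline{dz(\omega_2)},\qquad K_{12}=\mathrm{tr}\,r(\omega_1)r(\omega_2)^\dagger .
$$
Outside a fixed neighbourhood of $(\omega_*,\omega_*)$, the integrand is bounded, by (A2) and Cauchy–Schwarz. Inside it, (A1) shows that the integrand with respect to $dx\,dy$ is
$$
\frac{J^2}{\delta+\beta(x^2+y^2-2\varrho xy)}+O\Big(\frac1{|x|+|y|}\Big).
$$
The ellipse $x^2+y^2-2\varrho xy\le u$ has area $\pi u/\sqrt{1-\varrho^2}$. Therefore
$$
\mathrm{tr}\,EE^\dagger=2b\log(1/\delta)+O(1). \tag{A19}
$$
Since $\mathrm{tr}\,EE^\dagger=\int(1+\cot^2\theta)\,d\nu$, this is (12).

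To prove (13), take any sequence with $A\to A_0$, $\eta\to0$ and $\delta/\eta\to0$, now allowing $\delta=0$. Put
$$
n_F(s)=v\eta^{-2}\,\mathcal N_F\big(s/(\alpha\eta)\big).
$$
By (A15), $n_E(s)\le Cs^{-2}$, so the monotone functions $n_E$ have subsequential limits on $(0,\infty)$.

Let $I=\{1/L\le|\xi|\le L\}$. By (A13), $\alpha\eta\|F_I\|$ is bounded. So (A17) implies that $n_{F_I}$ converges, outside a countable set, to a function depending only on $L$ and $\varrho$.

The outer remainder has $\alpha\eta\|F_{\rm out}\|\le CL^{-2}$. By (A14), the inner remainder has $n_{F_{\rm in}}(s)\le C(Ls)^{-4/3}$. For large $L$ and $s>L^{-1/2}$, inequality (A10) therefore gives
$$
n_{F_I}(s+L^{-1/2})-CL^{-2/3}\le n_E(s)\le n_{F_I}(s-L^{-1/2})+CL^{-2/3}.
$$
Letting $L\to\infty$ shows that all subsequential limits of $n_E$, along all such sequences, agree at their continuity points.

Call the common right-continuous limit $n$. Replacing $\eta$ by $\lambda\eta$ gives another admissible sequence, so $n(s)=\lambda^{-2}n(s/\lambda)$ for every $\lambda>0$. Thus $n$ is a constant multiple of $s^{-2}$. Equivalently, there is a constant $b'$ such that
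$$
x^2\mathcal N_E(x)\to b'\qquad\text{whenever }A\to A_0,\quad x\to\infty,\quad\delta x\to0. \tag{A20}
$$

It remains to identify $b'$. Let $A\to A_0$ with $\delta>0$, for example by dilating $A_0$ about its saddle. By (A15), $\mathcal N_E(x)\le Cx^{-2}$ everywhere. By (A13), it vanishes for $x>C/\delta$. With (A20), this gives
$$
\mathrm{tr}\,EE^\dagger=\int_0^\infty2x\,\mathcal N_E(x)\,dx=(2b'+o(1))\log(1/\delta).
$$
Comparison with (A19) shows that $b'$ is the value of $b$ at $A_0$. Equations (A16) and (A20) now give (13). This completes the proof of the theorem. ∎

## Appendix B: Evaluation of the constants

### 1. The constant $\kappa$

The number of quadrangulations of a $2k$-gon is
$$
\frac1{2k-1}\binom{3k-3}{k-1}=(27/4)^{k+o(k)}.
$$
For $k\ge3$, each quadrangulation has a face with two adjacent vertices of degree two. Integrating out these two vertices leaves a quadrangulation of a $(2k-2)$-gon, multiplied by
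$$
\iint\mathsf k(x,u)\,\mathsf k(u,u')\,\mathsf k(u',y)\,\frac{du\,du'}{\pi^2}\le\frac1{1+\sqrt{2+2\varrho}} .
$$
To obtain this bound, use $\mathsf k(x,u)\le[1+(u-\varrho x)^2]^{-1}$ and its analogue for the last factor. For the middle factor, use $\mathsf k(u,u')\le[1+\frac{1+\varrho}2(u-u')^2]^{-1}$. The resulting integral is a convolution of Cauchy densities. Iterating down to $m_2$, which is finite because $\mathsf k$ is Hilbert–Schmidt, gives the lower bound in (14).

For the upper bound, write each integral in (8) as an expectation over independent centred Gaussian variables of variance $1/4$. Their entropy is $\frac12\log(\pi e/2)$, and the mean of $-\log\mathsf k$ is at most $\log(3/2)$. By Jensen's inequality, each integral is at least $(e/2\pi)^k(2/3)^{3k-2}$. Hence $\kappa^{-2}\ge e/\pi$.

Finally, consider the equation
$$
Y(x,y)=\mathsf k(x,y)\Big[t+\iint Y(x,u)Y(u,u')Y(u',y)\,\frac{du\,du'}{\pi^2}\Big]. \tag{B1}
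$$
Iteration from $Y=0$ produces its smallest non-negative solution, possibly infinite. Decomposing a quadrangulation at the face adjoining a fixed side shows that this solution satisfies
$$
\iint(Y-t\mathsf k)\,\frac{dx\,dy}{\pi^2}=\sum_{k\ge2}m_kt^{2k-1}.
$$
So $\kappa$ is the supremum of those $t>0$ for which (B1) has a non-negative solution with $Y-t\mathsf k$ integrable.

### 2. Two deterministic levels plus Ginibre's ensemble

Here $\tau=0$ and
$$
K(\omega)=\tfrac12\big(|\omega-a|^{-2}+|\omega+a|^{-2}\big).
$$
The saddle is $\omega_*=0$, and $K(iy)=(a^2+y^2)^{-1}$. Thus (S1) and (S2) hold at $a=1$, with $\mathcal C$ a long segment of the imaginary axis, closed smoothly far away. From (3) and (9),
$$
\delta=1-a^{-2},\quad\beta=v=a^{-4},\quad\varrho=\tfrac12,\quad J=1,\quad\alpha=2,\quad b=\frac{a^4}{4\sqrt3\,\pi}.
$$
This gives (15).

### 3. Open chaotic scattering

Here $\tau=1$ and $A=-igW$, where $W$ is the strong limit of $VV^\dagger$ [18]. Its spectrum is $\{0\}\cup[(1-\sqrt m)^2,(1+\sqrt m)^2]$. For $w$ in the gap, the Green's function $G(w)=\mathrm{tr}\,(w-W)^{-1}$ is the inverse of the Blue's function
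$$
w(G)=\frac1G+\frac m{1-G},\qquad G>\frac1{1-\sqrt m}.
$$
At $\omega=-igw$ we have $r(\omega)=ig^{-1}(w-W)^{-1}$. The saddle condition is therefore $\mathrm{tr}\,(w-W)^{-3}=0$, that is, $w''(G)=0$.

With $\mu=m^{1/3}$, the solution is $G=1/(1-\mu)$. At this point
$$
w'(G)=-(1-\mu)^3,\qquad w'''(G)=\frac{6(1-\mu)^5}{\mu}.
$$
It follows that
$$
\mathrm{tr}\,(w-W)^{-2}=-\frac1{w'}=g_c^2,\qquad
\mathrm{tr}\,(w-W)^{-4}=\frac{w'''}{6w'^4}=\frac{g_c^4}{\mu(1-\mu)} .
$$
Along the horizontal line through the saddle, $K=\mathrm{tr}\,[x^2+g^2(w-W)^2]^{-1}$ decreases strictly with $|x|$. Thus (S1) and (S2) hold at $g=g_c$, with this line closed smoothly far away. We find
$$
\delta=1-\frac{g_c^2}{g^2},\qquad\beta=v=\frac{(g_c/g)^4}{\mu(1-\mu)},\qquad\varrho=\tfrac12,\qquad J=2-\delta .
$$
At $g=g_c$ this gives $\alpha=1$ and $b=\mu(1-\mu)/(\sqrt3\,\pi)$, which proves (16).

## References

[1] J.T. Chalker and B. Mehlig, Phys. Rev. Lett. **81** (1998) 3367.

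[2] R.A. Janik, W. Nörenberg, M.A. Nowak, G. Papp and I. Zahed, Phys. Rev. **E60** (1999) 2699.

[3] J. Feinberg and A. Zee, Nucl. Phys. **B501** (1997) 643; **B504** (1997) 579.

[4] F. Haake et al., Z. Phys. **B88** (1992) 359; N. Lehmann, D. Saher, V.V. Sokolov and H.-J. Sommers, Nucl. Phys. **A582** (1995) 223.

[5] J. Grela and P. Warchoł, J. Phys. **A51** (2018) 425203.

[6] L. Erdős and H.C. Ji, arXiv:2307.08626; D.-Z. Liu and L. Zhang, *Critical edge statistics for deformed GinUEs* (2023); G. Cipolloni, L. Erdős and H.C. Ji, *Non-Hermitian spectral universality at critical points* (2024).

[7] M.A. Nowak and W. Tarnowski, JHEP **06** (2018) 152; P. Bousseyroux, arXiv:2609.22334.

[8] K. Dykema and A. Krishnaswamy-Usha, arXiv:1907.10685; arXiv:2012.00903.

[9] U. Haagerup, T. Kemp and R. Speicher, Trans. Amer. Math. Soc. **362** (2010) 6029.

[10] U. Haagerup, Fields Inst. Commun. **12** (1997) 127; F. Lehner, Amer. J. Math. **121** (1999) 453.

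[11] G. Cipolloni, L. Erdős and D. Schröder, J. Funct. Anal. **282** (2022) 109394.

[12] C. Male, Probab. Theory Relat. Fields **154** (2012) 477.

[13] Z. Fan, Y. Sun and Z. Wang, Ann. Statist. **49** (2021) 1489.

[14] R.A. Janik, M.A. Nowak, G. Papp and I. Zahed, Nucl. Phys. **B501** (1997) 603; P. Zhong, arXiv:2108.09844.

[15] D. Shlyakhtenko, J. Funct. Anal. **166** (1999) 1.

[16] T. Fack and H. Kosaki, Pacific J. Math. **123** (1986) 269.

[17] S. Belinschi, T. Mai and R. Speicher, J. Reine Angew. Math. **732** (2017) 21.

[18] Z.D. Bai and Y.Q. Yin, Ann. Probab. **21** (1993) 1275.
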